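# A Short Proof of the Reversibility Theorem for Equilibrium Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the reversibility theorem of Dash and Druzdzel, which states that a recursive equilibrium model violates the *Manipulation Postulate* if it resolves the feedback that brought about its equilibrium. The original proof rests on seven lemmas. Ours needs no lemmas and inspects a single equation, the one that determines the equilibrated variable. By a separate short argument we show that equilibration reverses an entire feedback path, and we deduce the companion theorem on instability. We also determine exactly which recursive models violate the postulate when the equilibrated variable is manipulated.

## 1 Introduction

A causal graph is useful because it predicts the results of actions that have never been tried. The rule for making such predictions is to delete the arcs entering a manipulated variable and keep the others [Strotz and Wold, 1960, Spirtes *et al.*, 1993, Pearl, 2000]. Dash and Druzdzel [2002] named this rule the *Manipulation Postulate*. Their main theorem says that, for a broad class $\mathcal F$ of equilibrium models, the postulate must fail if it holds for the underlying dynamics.

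Their proof tracks how equations are reassigned to variables at equilibrium. It shows that the assignment is unique, orders the variables so that the feedback set is contiguous, proves that the assignment is unchanged outside this set, rules out self-regulation, and finally locates a reversed arc. We observe that the assignment need not be worked out. If the postulate held for both models, the equilibrium graph would inherit every arc of the dynamic graph between surviving variables. Whichever equation the equilibrated variable received would then close a cycle.

The cycles involved are those underlying Lemmas 5 and 6 of Dash and Druzdzel. Our contribution is to obtain their forward arcs from the postulate itself, which removes the uniqueness, ordering and invariance arguments.

We know of no comparably short proof in later work. Dash [2003, 2005] treats the phenomenon as a failure of equilibration and manipulation to commute, and shows that it does not arise for self-regulating variables; we rely on the account of these results in [Voortman *et al.*, 2010]. Blom *et al.* [2021] and Mooij [2026] use the matching formulation of causal ordering [Nayak, 1995] to analyze the bathtub of Iwasaki and Simon [1994], including the reversal of its ordering. Blom and Mooij [2023] connect such reversals with perfect adaptation. Both Blom *et al.* and Weinberger [2021] dispute the conclusions that have been drawn from the theorem. We are concerned here only with its proof.

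Section 2 defines causal models and the postulate, Section 3 gives an example, and Section 4 defines equilibration. Section 5 contains the proofs, and Section 6 discusses the hypotheses.

Throughout, $\mathrm{Pa}(v)_G$, $\mathrm{Anc}(v)_G$ and $\mathrm{Des}(v)_G$ are the parents, ancestors and descendants of $v$ in a directed graph $G$, excluding $v$ itself. Paths and cycles are directed. $\mathrm{Params}(e)$ is the set of variables that an equation $e$ constrains.

## 2 Causal Models and Manipulation

We work in the framework of Dash and Druzdzel [2002], which goes back to Simon [1953]. A set $E$ of equations is *self-contained* with respect to a finite set $V$ of variables if $|E|=|V|$ and $E$ has a unique solution for $V$. Noise terms are not counted as variables.

**Definition 1 (causal model)** *A total causal mapping is a bijection $\phi:V\to E$ with $v\in\mathrm{Params}(\phi(v))$ for every $v$. A causal model is a triple $\langle V,E,\phi\rangle$ in which $E$ is self-contained and $\phi$ is such a mapping. Its causal graph has an arc $u\to v$ exactly when $u\in\mathrm{Params}(\phi(v))\setminus\{v\}$.*

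We keep their standing assumption of *invertibility*: an equation can be solved for any one of its parameters, given any values of the others.

**Postulate 1 (Manipulation Postulate)** *When a set $V'$ of variables is manipulated, the graph of the resulting system is the original graph with the arcs into $V'$ deleted and no other change.*

## 3 A Violation of the Manipulation Postulate

Consider a linear version of the bathtub of Iwasaki and Simon [1994], with inflow $u$, depth $x$, pressure $p$ and outflow $q$. In suitable units,

$$u=u_0,\qquad p=x,\qquad q=p,\qquad \dot x=u-q .$$

If the depth is held fixed, the last equation is replaced and the arcs $x\to p\to q$ remain. If the depth is instead allowed to settle, the last equation becomes $0=u-q$, and the graph is

$$u\to q\to p\to x .$$

Deleting the arc into $x$ from this graph does not give $x\to p\to q$, so the equilibrium model violates the postulate.

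One equation is enough to reveal the conflict. At equilibrium $x$ is determined by $p=x$, which makes $p$ a cause of $x$. When $x$ is held fixed, the same equation makes $p$ an effect of $x$.

## 4 Dynamic Causal Models

A variable is *dynamic* if its time derivative is also in the model. In every model, a dynamic variable is assigned the equation that integrates its derivative from an initial value. Its only incoming arc is therefore the one from its derivative, called an *integration link*. A model is *recursive* if its graph is acyclic once the integration links are removed.

From now on, $M=\langle V,E,\phi\rangle$ is a model with graph $G$, and $x=x^{(0)}$ is a dynamic variable whose derivatives in $V$ are $x^{(1)},\dots,x^{(n)}$. We put

$$V_{\bar x}=V\setminus\{x^{(1)},\dots,x^{(n)}\},\qquad \mathrm{Fb}(x)=\mathrm{Anc}(x)_G\cap\mathrm{Des}(x)_G .$$

### 4.1 Equilibrating a Dynamic Variable

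The following operation is due to Iwasaki and Simon [1994].

**Definition 2 (equilibration)** *Discard the integration equations $\phi(x^{(0)}),\dots,\phi(x^{(n-1)})$. For each $v\in(V_{\bar x}\setminus\{x\})\cup\{x^{(n)}\}$, let $\bar e_v$ be $\phi(v)$ with the derivatives of $x$ set to zero, and let $E_{\bar x}$ consist of these equations. The equilibration is well-defined if $E_{\bar x}$ is self-contained with respect to $V_{\bar x}$. Choosing a total causal mapping $\phi_{\bar x}$ then gives a model $M_{\bar x}=\langle V_{\bar x},E_{\bar x},\phi_{\bar x}\rangle$ with graph $G_{\bar x}$.*

By invertibility, no surviving variable drops out of an equation, so

$$\mathrm{Params}(\bar e_v)=\bigl(\{v\}\cup \mathrm{Pa}(v)_G\bigr)\cap V_{\bar x}. \tag{1}$$

### 4.2 Manipulating a Dynamic Variable

To manipulate $x$ is to hold it at a constant and its derivatives at zero. The resulting system is already at equilibrium with respect to $x$. We write $G_{\hat x}$ for its graph on $V_{\bar x}$, omitting the vanishing derivatives.

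Each model makes a prediction about this graph. Applied to $M$, the postulate deletes the arcs into $x^{(0)},\dots,x^{(n)}$, none of which joins two members of $V_{\bar x}$. It therefore says that $G_{\hat x}$ is the subgraph of $G$ induced by $V_{\bar x}$. Applied to $M_{\bar x}$, it says that $G_{\hat x}$ is $G_{\bar x}$ without the arcs into $x$.

## 5 Theorems

**Definition 3 (RFRE model)** *$M_{\bar x}$ is a recursive feedback-resolved equilibrated model, written $M_{\bar x}\in\mathcal F(M,x)$, if it satisfies:*

1. ***Equilibration:*** *it arises from a well-defined equilibration of $x$ in $M$.*
2. ***Recursivity:*** *$M$ is recursive and $G_{\bar x}$ is acyclic.*
3. ***Feedback-resolution:*** *$\mathrm{Fb}(x)\cap V_{\bar x}$ contains a child of $x$ in $G$.*

This is Definition 13 of Dash and Druzdzel as they explain it in their Section 6.1 and use it in their Lemma 5. Its displayed wording also admits a looser reading, under which the theorem has counterexamples. Theorem 4 and Section 6.1 deal with that reading.

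A *feedback path* is a path

$$x=v_0\to v_1\to\dots\to v_k\to x^{(n)}$$

in $G$, where $k\ge0$ and $v_0,\dots,v_k$ are distinct members of $V_{\bar x}$. Condition 3 supplies one with $k\ge1$: follow a shortest path from the given child back to $x$, and stop when it first meets $\{x^{(0)},\dots,x^{(n)}\}$. It must do so at $x^{(n)}$, since no other member of this set has a parent outside it.

**Theorem 1 (reversibility)** *Let $M_{\bar x}\in\mathcal F(M,x)$. If $M$ obeys the Manipulation Postulate, then $M_{\bar x}$ violates it.*

**Proof:** Suppose that both models obey the postulate when $x$ is manipulated. Comparing their predictions for $G_{\hat x}$ shows that

$$\text{every arc of } G \text{ between members of } V_{\bar x} \text{ is an arc of } G_{\bar x}. \tag{2}$$

Let $\bar e_v=\phi_{\bar x}(x)$ be the equation that determines $x$ at equilibrium.

*Case 1: $v\ne x^{(n)}$.* Then $x$ and $v$ are distinct parameters of $\bar e_v$. Hence $v\to x$ is in $G_{\bar x}$, and by (1) $x\to v$ is in $G$. By (2), $G_{\bar x}$ contains the cycle $x\to v\to x$.

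*Case 2: $v=x^{(n)}$.* Take a feedback path with $k\ge1$. By (1), $v_k$ is a parameter of $\bar e_v$, so $v_k\to x$ is in $G_{\bar x}$. By (2), $G_{\bar x}$ contains the cycle $x\to v_1\to\dots\to v_k\to x$.

Both cases contradict the acyclicity of $G_{\bar x}$. $\square$

This completes the proof of the main theorem. The original argument also exhibits a reversed arc, from which the theorem takes its name. The next result recovers that arc and shows that a whole path is reversed.

**Theorem 2 (path reversal)** *If $M_{\bar x}\in\mathcal F(M,x)$, then $G$ has exactly one feedback path. This path has $k\geq 1$, and $G_{\bar x}$ contains $v_k\to\dots\to v_1\to x$.*

**Proof:** Take any feedback path and put $v_{k+1}=x^{(n)}$. Shift the equations one step back along it:

$$\psi(v_i)=\bar e_{v_{i+1}}\quad(0\le i\le k),\qquad \psi(v)=\bar e_v\quad\text{for all other } v\in V_{\bar x}.$$

By (1), $\psi$ is a total causal mapping. Consider the permutation $\pi=\phi_{\bar x}^{-1}\circ\psi$ of $V_{\bar x}$. Each $u$ is a parameter of $\psi(u)=\phi_{\bar x}(\pi(u))$, so $u\to\pi(u)$ is in $G_{\bar x}$ whenever $\pi(u)\ne u$. A nontrivial cycle of $\pi$ would thus be a cycle of $G_{\bar x}$. Hence $\psi=\phi_{\bar x}$.

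The path can now be read off from $\phi_{\bar x}$, starting at $x$, so it is unique. It is therefore the path with $k\ge1$ supplied by Condition 3. For $i<k$, the variable $v_{i+1}$ is a parameter of $\bar e_{v_{i+1}}=\phi_{\bar x}(v_i)$, which gives the arc $v_{i+1}\to v_i$. $\square$

The step involving $\pi$ is the standard alternating-cycle argument for the uniqueness of a perfect matching.

The second theorem of Dash and Druzdzel follows, and manipulating a single variable suffices. It assumes their *Structural Stability Principle*, according to which $x$ has no stable fixed point if $\mathrm{Fb}(x)=\emptyset$.

**Theorem 3 (instability)** *Let $M_{\bar x}\in\mathcal F(M,x)$, let $M$ obey the Manipulation Postulate, and assume the Structural Stability Principle. Then manipulating in $M$ any one of the variables $v_1,\dots,v_k$ of the feedback path makes $x$ unstable.*

**Proof:** Every cycle of $G$ through $x$ begins with a feedback path, so by Theorem 2 it passes through each $v_i$. Deleting the arcs into one $v_i$ therefore leaves $\mathrm{Fb}(x)$ empty. $\square$

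Finally, we drop Condition 3 and allow $G_{\bar x}$ to have cycles through the integration links of other dynamic variables. Call $x$ *self-regulating* if $x\in\mathrm{Pa}(x^{(n)})_G$. That self-regulation prevents a violation is due to Dash [2003, 2005].

**Theorem 4 (self-regulation)** *Let $M_{\bar x}$ be a recursive model obtained by a well-defined equilibration, and let $M$ obey the Manipulation Postulate. Then manipulating $x$ violates the postulate for $M_{\bar x}$ if and only if $x$ is not self-regulating.*

**Proof:** Suppose that $x$ is not self-regulating and that there is no violation. By (1), $x$ is not a parameter of $\bar e_{x^{(n)}}$, so Case 1 of Theorem 1 applies and gives a cycle $x\to v\to x$ in $G_{\bar x}$. Neither vertex is dynamic in $M_{\bar x}$: the derivatives of $x$ are gone, and a dynamic $v$ would have kept its own equation. The cycle thus has no integration link, contrary to recursivity.

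If $x$ is self-regulating, then $x\to x^{(n)}$ is a feedback path with $k=0$. Form $\psi$ and $\pi$ from it as in Theorem 2. Since $\pi$ fixes the dynamic variables of $M_{\bar x}$, a nontrivial cycle of $\pi$ would be a cycle of $G_{\bar x}$ without integration links. Hence $\phi_{\bar x}=\psi$. By (1), each $v\ne x$ has parent set $\mathrm{Pa}(v)_G\cap V_{\bar x}$ in $G_{\bar x}$, so the two predictions for $G_{\hat x}$ agree. $\square$

## 6 Discussion

The reversibility theorem comes down to a property of one equation. The equation that determines $x$ at equilibrium always contains a variable that is an effect of $x$ when $x$ is held fixed. An acyclic graph cannot show that variable as both a cause and an effect of $x$.

### 6.1 The Extent of the RFRE Class

The displayed definition in [Dash and Druzdzel, 2002] asks only that both models be recursive and that $\mathrm{Fb}(x)\cap V_{\bar x}\neq\emptyset$. Taken literally, it admits the system

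$$\ddot x=f-x-\dot x,\qquad f=-\dot x .$$

Here $f\in\mathrm{Fb}(x)$, because of the paths $x\to\ddot x\to\dot x\to f$ and $f\to\ddot x\to\dot x\to x$. The equilibrium equations are $f=0$ and $x=f$, with graph $f\to x$. Holding $x$ fixed leaves $f=0$ and removes the arc. Holding $f$ at $c$ drives $x$ to $c$ and keeps the arc. Holding both leaves no arc. The postulate is obeyed in every case.

Similarly, the system $\dot x=y-x$, $\dot y=-x-y$ satisfies Conditions 1 and 3, and its equilibrated model is recursive but has the cycle $y\to x\to\dot y\to y$. By Theorem 4, manipulating $x$ causes no violation.

Such systems were evidently not meant to be included. Indeed, Voortman *et al.* [2010] count only instantaneous descendants as feedback variables, and state the result for variables that are not self-regulating. In any event, nothing is lost by Definition 3. Under the literal reading, Theorem 4 establishes the violation in every model where manipulating $x$ produces one, and this is the only manipulation used in the original proof.

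### 6.2 Future Directions

The proof of Theorem 1 never uses the recursivity of $M$, and of $G_{\bar x}$ it requires only that no cycle pass through $x$. It therefore applies unchanged to non-recursive equilibrium models whose cycles avoid $x$. When $x$ lies on a cycle without integration links, several causal mappings exist and they can assign different equations to $x$. It would be useful to know how much information about the dynamics is needed to choose among them.
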